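\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AEN}{\mathrm{AE}}
\newcommand{\CL}{\mathrm{CL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{col}

\title{The Power of Contrast for Feature Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji, Deng, Nakada, Zou and Zhang showed that, in a spiked covariance model with heteroskedastic noise, linear contrastive learning recovers the signal subspace while linear autoencoders do not, and that this difference persists in downstream regression and classification. We give a short, self-contained proof of this comparison. (i) The two recovery bounds follow from one comparison of loss values and one computation of a trace. They need no formula for the contrastive minimizer and no eigenspace perturbation theorem. (ii) The two downstream bounds follow by examining one predictor at a time, with no perturbation analysis of inverse matrices. All constants are explicit, and several hypotheses are weakened. We also show that two conditions used in the original proofs, but missing from the original statements, cannot be omitted.
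\end{abstract}

\section{Introduction}

A representation can be learned from unlabeled data by reconstructing each input, or by contrasting augmented views of the inputs. \citet{ji} gave a setting in which the second approach is provably better. Their data consist of an $r$-dimensional signal in $\R^d$ and noise whose variance changes across coordinates. From $n$ samples, contrastive learning with random masking finds the signal subspace up to an error of order $r^{3/2}\log d/d+\sqrt{dr/n}$. The error of a linear autoencoder stays of order $\sqrt r$, the largest possible order. The excess risks of predictors built on the two representations are separated in the same way.

This comparison is their main result, and it is stated as the four theorems in Sections 3.3 and 3.4 of their paper. Its proof solves both learning problems in closed form, expands the resulting matrices into signal, noise and cross terms, and applies two random matrix theorems and a Davis--Kahan theorem. Nine further auxiliary statements convert subspace distances into risks. \emph{How much of this does the comparison need?}

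In this paper we prove all four bounds from the following observations.
\begin{enumerate}
\item If the autoencoder found the signal subspace, that subspace would carry about as much sample variance as the $r$ noisiest coordinates. In expectation it carries less.
\item The loss of a contrastive minimizer is at most the loss of the true representation. This inequality already bounds the error.
\item A predictor in the signal subspace can be projected onto a nearby subspace at small cost. A predictor nearly orthogonal to the signal subspace is nearly useless.
\end{enumerate}
The only concentration estimate needed is the standard bound for a sample covariance matrix, and we include its proof. The separate results of \citet[Section 4]{ji} on labeled data are not treated here.

\subsection{Related Works}

The model, the comparison, and the identity that links random masking to diagonal deletion are due to \citet{ji}. The effect of heteroskedastic noise on principal component analysis (PCA), with and without diagonal deletion, was studied by \citet{zhang}. Among later works, \citet{nakada} quote the contrastive upper bound as a lemma. \citet{dong} remove its bias term by changing the estimator to one with adaptive masks. \citet{medina} prove an asymptotic separation between masked reconstruction and PCA in a rank-one model. We know of no earlier simplification of the comparison itself.

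Our tools have familiar origins. Comparing a low-rank least squares fit with the truth is the ``basic inequality'' of matrix estimation; see \citet{bunea} and \citet{klt}. More relevant to subspace recovery, \citet{vulei} replaced perturbation theory by a comparison of objective values. The estimate of $\tr(P\Sigma)$ in \eqref{eq:traceupper} below is the diagonal case of their curvature lemma. The first step in the proof of Theorem \ref{thm:downlower} is the classical argument of \citet{dk}, written out for a diagonal matrix. Bounding the disagreement of two halfspaces by their angle is standard in learning theory; see, for example, \citet{dktz}. Lemma \ref{lem:cov} uses the usual net argument \citep[Chapter 4]{vershynin}. Our contribution is the shorter route through the four theorems, in particular the trace proof of the autoencoder bound and the downstream arguments. Appendix \ref{app:compare} compares the two proofs.

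\subsection{Outline}

Section \ref{sec:setup} defines the model and the two methods. Section \ref{sec:main} states the four bounds and derives the original statements from them, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:discussion} discusses the original proof and its hypotheses. The complete proof is in Appendices \ref{app:proofs} and \ref{app:lemma}.

\subsection{Notations}

The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\tr(A^\top B)$. For a matrix $B$, $\col(B)$ is its column space, $B_{[k]}$ is its leading $k\times k$ block, and $\Delta(B)$ is $B$ with its diagonal replaced by zeros. No diagonal entry exceeds $\|B\|_2$ in absolute value, so $\|\Delta(B)\|_2\le2\|B\|_2$. The set of $d\times r$ matrices with orthonormal columns is $\mathbb O_{d,r}$. For $U,V\in\mathbb O_{d,r}$,
\[
\|\sin\Theta(U,V)\|_F^2=\|(I-VV^\top)UU^\top\|_F^2=r-\|U^\top V\|_F^2 .
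\]
The standard normal distribution function is $\Phi$. As in \citet{ji}, $d\gg r$ means that $r/d$ is below a sufficiently small constant, and $\lesssim$ hides a factor independent of $n,d,r$.

\section{Setup}\label{sec:setup}

\subsection{Data Generating Process}

Let $1\le r<d$ and $n\ge2$. The samples $x_1,\dots,x_n$ are independent copies of
\begin{equation}\label{eq:model}
x=U^\star z+\xi,\qquad \Cov(z)=\nu^2I_r,\qquad \Cov(\xi)=\Sigma=\diag(\sigma_1^2,\dots,\sigma_d^2),
\end{equation}
where $U^\star\in\mathbb O_{d,r}$, and $z$ and $\xi$ are independent, centered and sub-Gaussian. Permuting the coordinates and rescaling $x$ change none of the errors studied below. We therefore take
\[
1=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_d>0,
\]
so that $\nu$ equals the signal-to-noise ratio $\rho=\nu/\sigma_1>0$. Put
\[
P=U^\star U^{\star\top},\quad \Gamma=\Cov(x)=\rho^2P+\Sigma,\quad
\mu=\max_jP_{jj},\quad \gamma=\sigma_r^2-\sigma_{r+1}^2,\quad \kappa=\sigma_d^{-2}.
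\]
Here $\mu$ is the incoherence constant of $U^\star$, and $\gamma$ and $\kappa$ are the eigengap and the condition number of the noise. Sub-Gaussianity enters through a number $b$ such that
\begin{equation}\label{eq:subg}
\E\exp\big((v^\top x)^2/b\big)\le2\qquad\text{for every unit vector }v.
\end{equation}
If $z/\rho$ and $\xi$ have sub-Gaussian ($\psi_2$) norm at most $K$, the triangle inequality allows $b=K^2(1+\rho)^2$.

The \emph{standing assumptions} of \citet{ji} are
\begin{equation}\label{eq:standing}
\kappa=O(1),\qquad \rho=\Theta(1),\qquad \mu=O(r\log d/d),
\end{equation}
with $K$, and hence $b$, treated as a constant. Our explicit bounds hold without them.

\subsection{Linear Autoencoders and Contrastive Learning}

Both methods see the data through the matrices
\[
S=\frac1n\sum_ix_ix_i^\top,\qquad N=\frac1{n(n-1)}\sum_{i\ne j}x_ix_j^\top .
\]

\paragraph{Autoencoders.}
Let $\ell_1\ge\dots\ge\ell_d\ge0$ be the eigenvalues of $S$, with orthonormal eigenvectors $q_1,\dots,q_d$. The autoencoder representation in \citet{ji} is the PCA solution $U_{\AEN}=[q_1,\dots,q_r]$. Their conclusions about linear generative adversarial networks concern this same subspace.

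\paragraph{Contrastive learning.}
Let $A$ be diagonal with independent Bernoulli$(1/2)$ entries. The two views of $x$ are $g_1(x)=Ax$ and $g_2(x)=(I-A)x$. For $\lambda>0$, let $W_{\CL}$ be any minimizer over $W\in\R^{r\times d}$ of
\begin{multline}\label{eq:loss}
\mathcal L(W)=-\frac1{2n}\E_A\sum_{i=1}^n\sum_{v=1}^2\bigg[\langle Wg_v(x_i),Wg_{3-v}(x_i)\rangle
-\sum_{j\ne i}\sum_{s=1}^2\frac{\langle Wg_v(x_i),Wg_s(x_j)\rangle}{2n-2}\bigg]\\
+\frac\lambda2\|WW^\top\|_F^2 .
\end{multline}
The loss is averaged over the mask, as in the original analysis. Let $U_{\CL}\in\mathbb O_{d,r}$ consist of the right singular vectors of $W_{\CL}$, completed arbitrarily if its rank is below $r$. For both methods, ties may be broken in any measurable way.

\section{Comparison of Contrastive Learning and Autoencoders}\label{sec:main}

\subsection{Feature Recovery from Noisy Data}\label{sec:recover}

The first bound says that the autoencoder misses a constant fraction of the signal subspace when the signal is weak relative to the noise eigengap.

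\begin{theorem}[Autoencoders, Lower Bound]\label{thm:ae}
If $n\ge r$, then
\[
\E\|\sin\Theta(U^\star,U_{\AEN})\|_F\ge\sqrt r\,\Big(\gamma(1-\mu)-\rho^2-8b\sqrt{r/n}\Big).
\]
\end{theorem}

See Appendix \ref{app:recover} for the proof. The original theorem assumes that $\gamma$ exceeds a constant $\gamma_0>0$, that $\rho$ is below a small constant, and that $n>d\gg r$. Its proof also takes $r\log d/d$, and so $\mu$, to be small. If $\mu\le1/2$, $\rho^2\le\gamma_0/4$ and $r/n\le(\gamma_0/(64b))^2$, Theorem \ref{thm:ae} gives the original conclusion
\[
\E\|\sin\Theta(U^\star,U_{\AEN})\|_F\ge c\sqrt r,\qquad c=\gamma_0/8 .
\]
The condition on $r/n$ follows from $n>d\gg r$. With other constants, $1/2$ can be replaced by any number below $1$. At $\mu=1$ the conclusion can fail (Appendix \ref{app:conditions}).

\begin{theorem}[Contrastive Learning, Upper Bound]\label{thm:cl}
Let $n>d$, and let $Q$ be the orthogonal projection onto the row space of $W_{\CL}$. Then
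\[
\E\|\sin\Theta(U^\star,U_{\CL})\|_F\le\E\|(I-Q)P\|_F\le
\varepsilon_{\CL}:=2\sqrt{2r}\,\bigg(\mu+\frac{20b}{\rho^2}\sqrt{\frac dn}\bigg).
\]
\end{theorem}

The proof is also in Appendix \ref{app:recover}. Under \eqref{eq:standing} we obtain the original rate,
\[
\varepsilon_{\CL}\lesssim\frac{r^{3/2}}d\log d+\sqrt{\frac{dr}n}.
\]

\subsection{Performance on In-Domain Downstream Tasks}\label{sec:down}

Let $\check x=U^\star\check z+\check\xi$ be a test point from \eqref{eq:model}, independent of the samples, with $\check z\sim\mathcal N(0,\rho^2I_r)$. Fix a unit vector $w^\star\in\R^r$. The label $\check y$ depends on the test point only through
\[
t=\langle w^\star,\check z\rangle/\rho\sim\mathcal N(0,1).
\]
In \emph{regression}, $\check y=t+\check\epsilon$ with independent centered noise of variance $\sigma_\epsilon^2$. The risk of $\beta\in\R^d$ is
\[
\mathcal R_{\rm reg}(\beta)=\E(\check y-\beta^\top\check x)^2=\sigma_\epsilon^2+\E(t-\beta^\top\check x)^2 .
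\]
In \emph{classification}, $\check y$ is Bernoulli$(F(t))$, where $F:\R\to[0,1]$ is nondecreasing and $F(-s)=1-F(s)$. The risk is
\[
\mathcal R_{\rm cls}(\beta)=\mathbb P\big(\check y\ne\mathbb I\{F(\beta^\top\check x)\ge1/2\}\big).
\]
A representation $W$ offers the scores $w^\top W\check x$, $w\in\R^r$. For either task its excess risk is therefore
\[
\mathcal E(W)=\inf_{\beta\in\col(W^\top)}\mathcal R(\beta)-\inf_{\beta\in\col(U^\star)}\mathcal R(\beta).
\]

\begin{theorem}[Downstream Excess Risk, Upper Bound]\label{thm:downupper}
If $n>d$, then for both regression and classification,
\[
\E\,\mathcal E(W_{\CL})\le2\sqrt{1+\rho^{-2}}\;\varepsilon_{\CL}.
\]
\end{theorem}

Under \eqref{eq:standing} this is again $O(r^{3/2}\log d/d+\sqrt{dr/n})$, as in the original theorem. The classification excess risk is also trivially at most $1$.

\begin{theorem}[Downstream Excess Risk, Lower Bound]\label{thm:downlower}
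Let $n>d$ and $\rho^2\le\gamma/2$, and put $\varepsilon_{\AEN}=2\sqrt{r\mu}+32b\gamma^{-1}\sqrt{d/n}$. Then
\[
\E\,\mathcal E_{\rm reg}(U_{\AEN}^\top)\ge\rho^2\big(1/2-\kappa\,\varepsilon_{\AEN}\big).
\]
If, in addition, $\check\xi$ is Gaussian and $F'(0)$ exists and is positive, then
\[
\E\,\mathcal E_{\rm cls}(U_{\AEN}^\top)\ge\rho\big(c_F-\sqrt\kappa\,\varepsilon_{\AEN}\big),
\]
where $c_F>0$ depends only on $F$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:down}. The original lower bound assumes \eqref{eq:standing}, $\gamma\ge\gamma_0$, a small constant $\rho$, bounded $r$, and $n\gg d\gg r$. These make $\varepsilon_{\AEN}$ as small as we please. Both excess risks are then at least a positive constant, which is the original conclusion. Our bound also covers growing $r$, provided that $r^2\log d/d$ is small.

The original proof for classification also uses Gaussian test noise: it takes $t$ and $\beta^\top\check x$ to be jointly normal. Appendix \ref{app:conditions} shows that the classification lower bound is false for general sub-Gaussian noise. Theorem \ref{thm:downupper} shows that the upper bound needs no such condition.

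\begin{remark}[Centering]
The main text of \citet{ji} defines $U_{\AEN}$ from $S$, while their appendix centers the data. The centered sample covariance, with divisor $n-1$, equals $S-N$. It is positive semidefinite and has mean $\Gamma$. Adding the two bounds of Lemma \ref{lem:cov} shows that our proofs of Theorems \ref{thm:ae} and \ref{thm:downlower} apply to it, with $8$ and $32$ replaced by $12$ and $48$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In the spiked covariance model, the advantage of contrastive learning can be read directly from the two objectives. The autoencoder seeks variance, and the signal subspace has too little of it. The contrastive loss is a least squares fit to a matrix from which masking has removed the noise variances. Once these facts are written as inequalities, a single covariance estimate completes the recovery bounds, and the downstream bounds follow from the behavior of individual linear scores.

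\appendix

\section{Background and omitted discussion}\label{app:discussion}

Nothing in this appendix is used in the proofs.

\subsection{Comparison with the original proof}\label{app:compare}

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.17\textwidth}|p{0.42\textwidth}|p{0.31\textwidth}}
\hline
Part & \citet{ji} & This paper\\
\hline
Concentration & Two cited theorems on heteroskedastic random matrices & Lemma \ref{lem:cov}, proved in full\\
Theorem \ref{thm:ae} & Four-term expansion, Davis--Kahan, triangle inequality through the noise eigenspace & Upper and lower bounds on the scalar $\tr(PS)$\\
Theorem \ref{thm:cl} & Closed-form minimizer by Eckart--Young, five-term expansion, Davis--Kahan & One comparison of loss values\\
Theorems \ref{thm:downupper} and \ref{thm:downlower} & Nine auxiliary statements, including perturbation bounds for $(U^\top\Gamma U)^{-1}$ and for Gaussian integrals & Projection of one predictor; one overlap bound and the signal-to-noise ratio of a score\\
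\hline
\end{tabular}
\end{center}

The trace argument also has a wider range. A Davis--Kahan bound is informative only when $\|S-\Sigma\|_2$ is small relative to $\gamma$, and this requires $n\gg d$. The trace argument needs concentration only for an $r\times r$ block. It therefore covers the whole range $n>d\gg r$ of the original statement, and also $r\ll n\le d$.

\subsection{Two conditions that cannot be omitted}\label{app:conditions}

\paragraph{Incoherence in the recovery lower bound.}
Take $r=\lceil d/\log d\rceil$, let $U^\star$ consist of the first $r$ coordinate vectors, and let $\gamma$ be a positive constant. Then $\mu=1\le r\log d/d$ and $r/d\to0$, so the literal conditions $\mu=O(r\log d/d)$ and $d\gg r$ hold. But $\col(U^\star)$ is the leading eigenspace of $\Gamma$, so the autoencoder error tends to zero as $n\to\infty$. The original statement must thus be read with $\mu$ small, as its proof and the discussion of its assumptions indicate.

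\paragraph{Gaussian noise in the classification lower bound.}
Let $r=1$, $w^\star=1$, $d\ge2$, $U^\star=u=d^{-1/2}(1,\dots,1)^\top$ and $0<\rho<c_F/6$, where $c_F=\psi(1)\le1$ and $\psi$ is defined in \eqref{eq:psi}. Take independent noise coordinates. Let $\xi_1$ be an $\mathcal N(0,2)$ variable multiplied by an independent Bernoulli$(1/2)$ variable $J$. For $j\ge2$, let $\xi_j$ be Gaussian, with distinct variances in $[1/4,1/2]$. Then $\mu=1/d$, $\kappa\le4$, $\gamma\ge1/2$, and $b=8$ is admissible.

The top eigenvalue $\ell$ of $\Gamma$ is at least $\Gamma_{11}>1$. The eigenvector equation shows that it is simple, with an eigenvector $v=\rho^2(\ell I-\Sigma)^{-1}u$ satisfying $u^\top v=1$. Hence $0<v_j\le2\rho^2/\sqrt d$ for $j\ge2$. Given $J=0$ at the test point, $v^\top\check x$ is $\rho t$ plus Gaussian noise of standard deviation at most $2\rho^2\le\rho$. Given $J=1$, the coefficient of $t$ is still positive. Applying \eqref{eq:psi} conditionally on $J$ gives $\mathcal R_{\rm cls}(v)\le1/2-c_F/2$.

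For either value of $J$, the noise in $u^\top\check x$ has variance at least $1/8$. So every multiple of $u$ has risk at least $1/2-3\rho$. As $n\to\infty$, $q_1$ converges almost surely to $v/\|v\|$, up to sign. The risk is continuous there because $v^\top\check x$ has no atom. Since risks are bounded,
\[
\limsup_{n\to\infty}\E\,\mathcal E_{\rm cls}(U_{\AEN}^\top)\le3\rho-c_F/2<0 .
\]

\section{Omitted proofs for Section \ref{sec:main}}\label{app:proofs}

\subsection{Proofs for Section \ref{sec:recover}}\label{app:recover}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
We bound $\tr(PS)$ from both sides. Let $\eta=\|(S-\Gamma)_{[r]}\|_2$. For $i\le r$, every unit vector $v$ supported on the first $i$ coordinates has $v^\top Sv\ge v^\top\Sigma v-\eta\ge\sigma_i^2-\eta$. By the min--max principle,
\begin{equation}\label{eq:minmax}
\ell_i\ge\sigma_i^2-\eta\qquad(i\le r).
\end{equation}
Put $p_i=\|Pq_i\|^2\in[0,1]$ and $D=\|\sin\Theta(U^\star,U_{\AEN})\|_F$, so that $D^2=\sum_{i\le r}(1-p_i)$. Since $\ell_i\ge0$ and $\sigma_i\le1$,
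\begin{equation}\label{eq:tracelower}
\tr(PS)=\sum_{i\le d}\ell_ip_i\ge\sum_{i\le r}(\sigma_i^2-\eta)p_i\ge\sum_{i\le r}\sigma_i^2-D^2-r\eta .
\end{equation}
On the other hand, $\tr P=r$ gives $m:=\sum_{j>r}P_{jj}=\sum_{i\le r}(1-P_{ii})\ge r(1-\mu)$. Therefore
\begin{equation}\label{eq:traceupper}
\E\tr(PS)=r\rho^2+\sum_{j\le d}\sigma_j^2P_{jj}\le r\rho^2+\sum_{i\le r}\sigma_i^2-\sigma_r^2m+\sigma_{r+1}^2m .
\end{equation}
Together, \eqref{eq:tracelower} and \eqref{eq:traceupper} give $\E D^2\ge r\big(\gamma(1-\mu)-\rho^2-\E\eta\big)$. The theorem follows because $D^2\le\sqrt r\,D$ and, by Lemma \ref{lem:cov}, $\E\eta\le8b\sqrt{r/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cl}]
The first inequality holds because $\col(U_{\CL})$ contains the row space of $W_{\CL}$. For the second, we rewrite the loss as in \citet{ji}. The two views sum to $x$, and $\E_A[Axx^\top(I-A)]=\frac14\Delta(xx^\top)$. With $M=\Delta(S)-N$, the loss \eqref{eq:loss} thus becomes
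\[
\mathcal L(W)=-\frac14\langle M,W^\top W\rangle+\frac\lambda2\|W^\top W\|_F^2
=\frac{\|4\lambda W^\top W-M\|_F^2-\|M\|_F^2}{32\lambda}.
\]
Put $H=4\lambda W_{\CL}^\top W_{\CL}-\rho^2P$ and $B=M-\rho^2P$. Comparing $W_{\CL}$ with $W=\rho U^{\star\top}/(2\sqrt\lambda)$ gives $\|H-B\|_F^2\le\|B\|_F^2$. The symmetric matrix $H$ has rank at most $2r$, so the absolute values of its eigenvalues sum to at most $\sqrt{2r}\|H\|_F$. Hence
\[
\|H\|_F^2\le2\langle H,B\rangle\le2\sqrt{2r}\,\|H\|_F\|B\|_2 .
\]
Since $(I-Q)H=-\rho^2(I-Q)P$, we obtain
\[
\rho^2\|(I-Q)P\|_F\le\|H\|_F\le2\sqrt{2r}\,\|B\|_2 .
\]
Finally, $\Delta(\Sigma)=0$ gives $B=\Delta(S-\Gamma)-N-\rho^2\diag(P_{11},\dots,P_{dd})$. By Lemma \ref{lem:cov},
\[
\E\|B\|_2\le2\,\E\|S-\Gamma\|_2+\E\|N\|_2+\rho^2\mu\le20b\sqrt{d/n}+\rho^2\mu .\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:down}}\label{app:down}

\begin{proof}[Proof of Theorem \ref{thm:downupper}]
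Fix the samples, and put $\theta=\|(I-Q)P\|_F$ and $L=\sqrt{1+\rho^{-2}}$. By Theorem \ref{thm:cl}, it suffices to prove $\mathcal E(W_{\CL})\le2L\theta$. We use two bounds, the second of which follows from $\|\Gamma\|_2\le1+\rho^2$:
\[
\|\beta-Q\beta\|\le\theta\|\beta\|\quad(\beta\in\col(U^\star)),\qquad
\|h^\top\check x\|_{L^2}\le\rho L\|h\|\quad(h\in\R^d).
\]

\emph{Regression.} Let $e^\star$ and $e$ be the minima of $\|t-\beta^\top\check x\|_{L^2}$ over $\col(U^\star)$ and $\col(Q)$. Both are at most $1$. Let $\beta$ attain $e^\star$. Then $\beta^\top\check x$ is an orthogonal projection of $t$ in $L^2$, so $\rho^2\|\beta\|^2\le\beta^\top\Gamma\beta\le1$. Using the predictor $Q\beta$ gives $e\le e^\star+\rho L\theta\|\beta\|\le e^\star+L\theta$. Thus $\mathcal E_{\rm reg}(W_{\CL})=(e-e^\star)(e+e^\star)\le2L\theta$.

\emph{Classification.} We may assume $\theta\le1/2$, since otherwise $2L\theta>1$. The predictor $\beta=0$ lies in both spaces. For a nonzero $\beta\in\col(U^\star)$, define $h$ by
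\[
\beta+h=\frac{\|\beta\|^2}{\|Q\beta\|^2}\,Q\beta\in\col(Q).
\]
Then $h\perp\beta$ and $\|h\|=\|\beta\|\,\|\beta-Q\beta\|/\|Q\beta\|\le2\theta\|\beta\|$. The jointly Gaussian variables $\beta^\top U^\star\check z$ and $h^\top U^\star\check z$ have covariance $\rho^2\beta^\top h=0$, so they are independent.

Condition on $h^\top U^\star\check z$ and $\check\xi$. This fixes $h^\top\check x$ and leaves $\beta^\top\check x$ Gaussian with variance $\rho^2\|\beta\|^2$. Since $F$ is monotone, the classifiers given by $\beta$ and $\beta+h$ can differ only when $\beta^\top\check x$ falls in a fixed interval of length $|h^\top\check x|$. Therefore
\[
\mathcal R_{\rm cls}(\beta+h)-\mathcal R_{\rm cls}(\beta)\le\frac{\E|h^\top\check x|}{\sqrt{2\pi}\,\rho\|\beta\|}\le L\theta .
\]
As $\beta$ was arbitrary, $\mathcal E_{\rm cls}(W_{\CL})\le L\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:downlower}]
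\emph{Step 1. The learned subspace is nearly orthogonal to the signal.}
Write $V=U_{\AEN}$ and $\omega=\|PV\|_2\le1$. Let $R$ be the projection onto the last $d-r$ coordinates. From $SV=V\diag(\ell_1,\dots,\ell_r)$ and $S=\Sigma+\rho^2P+(S-\Gamma)$,
\[
\ell_r\|RV\|_2\le\|RSV\|_2\le\sigma_{r+1}^2\|RV\|_2+\rho^2\omega+\|S-\Gamma\|_2 .
\]
By \eqref{eq:minmax}, $\ell_r\ge\sigma_r^2-\|S-\Gamma\|_2$. As $\|RV\|_2\le1$, it follows that $\gamma\|RV\|_2\le\rho^2\omega+2\|S-\Gamma\|_2$. Using $\rho^2\le\gamma/2$, we get
\[
\omega\le\|P(I-R)\|_F+\|RV\|_2\le\sqrt{r\mu}+\omega/2+2\|S-\Gamma\|_2/\gamma .
\]
Lemma \ref{lem:cov} now gives $\E\omega\le\varepsilon_{\AEN}$.

\emph{Step 2. Every learned score has a small signal-to-noise ratio.}
Fix the samples. Put $u=U^\star w^\star$ and write $\check x=\rho tu+\zeta$. The vector $\zeta$ is centered, independent of $t$, and has covariance $\rho^2(P-uu^\top)+\Sigma$. For $\beta\ne0$, let $s^2=\Var(\beta^\top\zeta)$. Then
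\[
\beta^\top\check x=s\,\big(a(\beta)\,t+g\big),\qquad a(\beta)=\rho\,\beta^\top u/s,
\]
where $g$ is centered, has variance $1$, and is independent of $t$. Set $a(0)=0$. We always have $s^2\ge\|\beta\|^2/\kappa$, and for $\beta=u$ we have $s^2=u^\top\Sigma u\le1$. Hence
\begin{equation}\label{eq:snr}
a(u)\ge\rho,\qquad |a(\beta)|\le\sqrt\kappa\,\rho\,\omega\quad\text{for all }\beta\in\col(V).
\end{equation}

\emph{Step 3. The ratio determines the risk.}
The least regression risk among multiples of $\beta$ is $\sigma_\epsilon^2+1-a^2/(1+a^2)$, where $a=a(\beta)$. By \eqref{eq:snr} and $\rho,\omega\le1$,
\[
\mathcal E_{\rm reg}(V^\top)\ge\frac{\rho^2}{1+\rho^2}-\kappa\rho^2\omega^2\ge\rho^2(1/2-\kappa\omega).
\]
In classification, $F'(0)>0$ makes the classifier equal to $\mathbb I\{\beta^\top\check x\ge0\}$. Since $g$ is now standard normal, the classifier outputs $1$ with probability $\Phi(at)$ given $t$. Its conditional error probability is $\frac12-(2F(t)-1)(\Phi(at)-\frac12)$, an even function of $t$. Thus, as in \citet{ji},
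\begin{equation}\label{eq:psi}
\mathcal R_{\rm cls}(\beta)=\tfrac12-\psi(a(\beta)),\qquad
\psi(a)=\E\big[(2F(|t|)-1)\big(\Phi(a|t|)-\tfrac12\big)\big].
\end{equation}
This also holds for $\beta=0$, whose risk is $1/2$. The function $\psi$ inherits three properties from $\Phi-\frac12$: it is increasing, it is concave on $[0,\infty)$, and $|\psi(a)|\le|a|$. Also $c_F:=\psi(1)>0$, because $F>1/2$ on $(0,\infty)$. Concavity gives $\psi(\rho)\ge\rho c_F$, so \eqref{eq:snr} yields
\[
\mathcal E_{\rm cls}(V^\top)\ge\psi(\rho)-\sqrt\kappa\,\rho\,\omega\ge\rho(c_F-\sqrt\kappa\,\omega).
\]
Taking expectations and using Step 1 proves both bounds.
\end{proof}

\section{A useful lemma}\label{app:lemma}

\begin{lemma}\label{lem:cov}
For $1\le k\le\min(n,d)$,
\[
\E\|(S-\Gamma)_{[k]}\|_2\le8b\sqrt{k/n},\qquad \E\|N_{[k]}\|_2\le4b\sqrt{k/n}.
\]
\end{lemma}

\begin{proof}
We use only \eqref{eq:subg} and that the samples are independent copies of a centered vector. After discarding coordinates and rescaling, we may therefore assume $d=k$ and $b=1$.

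For a unit vector $v$, put $Y=(v^\top x)^2$. If $|s|\le1$, the exponential series gives $e^{sY}\le1+sY+s^2(e^Y-1)$. By \eqref{eq:subg}, $\E e^{sY}\le1+s\E Y+s^2\le e^{s\E Y+s^2}$. By independence,
\[
\E\exp\big(ns\,v^\top(S-\Gamma)v\big)\le e^{ns^2}\qquad(|s|\le1).
\]
Let $T$ be a maximal $1/4$-separated subset of the unit sphere. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|T|\le9^k$. Every unit vector is within $1/4$ of a point of $T$, and moving to that point changes $v^\top(S-\Gamma)v$ by at most $\frac12\|S-\Gamma\|_2$. Thus $\frac12\|S-\Gamma\|_2\le\max_{v\in T}|v^\top(S-\Gamma)v|$. Take $s=\pm\sqrt{k/n}$, sum over $T$ and both signs, and apply Jensen's inequality:
\[
\exp\Big(\tfrac12\sqrt{nk}\;\E\|S-\Gamma\|_2\Big)\le2\cdot9^ke^k\le e^{4k}.
\]
This is the first bound.

For the second, $(n-1)N=n\bar x\bar x^\top-S$, where $\bar x$ is the sample mean. Both $n\bar x\bar x^\top$ and $S$ are positive semidefinite with expected trace $\tr\Gamma$. Since $\E Y\le\E e^Y-1\le1$ for every unit $v$, we have $\tr\Gamma\le k$. Hence $\E\|N\|_2\le2k/(n-1)\le4\sqrt{k/n}$.
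\end{proof}

\end{document}
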